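\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumpt}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\tl}[1]{\overline{\vc{#1}}}
\newcommand{\ttl}[1]{\overline{\overline{\vc{#1}}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the subexponential asymptotics of\\
GI/G/1-type Markov chains without disasters}
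\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Masuyama's formula for the
stationary tail of a GI/G/1-type Markov chain. The setting is that of the
original theorem: the chain is irreducible, its phase transition matrix is
finite, irreducible and stochastic, and its level increments have finite means,
negative drift, and integrated tails asymptotically proportional to one
subexponential tail. Summing the balance equations twice gives a convolution
equation, and the formula follows from this equation because tail probabilities
are monotone. The proof uses no $R$- or $G$-matrices, Wiener--Hopf
factorization, renewal theorem or geometric sum, and periodicity plays no part
in it.
\end{abstract}

\section{Introduction}

This paper is concerned with the stationary distribution of a GI/G/1-type Markov
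chain without disasters, that is, one whose phase transition matrix away from
the boundary is stochastic. Suppose that such a chain has negative drift, and
that the integrated tails of its level increments are asymptotically
proportional to a subexponential tail $\PP(Y>k)$. Under the usual irreducibility
and first-moment conditions, \citet[Theorem~3.1]{Masu16} shows that the
stationary tail is also asymptotically proportional to $\PP(Y>k)$, and
identifies the coefficient. Our purpose is to prove this theorem by elementary
means.

The theorem has a number of predecessors. \citet{AsmuMoll99} and \citet{Taki04}
treat M/G/1-type chains, and \citet{Li05} treat GI/G/1-type chains.
\citet{Masu11} and \citet{Kim12} deal with the complications caused by a
periodic $G$-matrix, and \citet{Kimu13} extend their results to the GI/G/1 type.
\citet{Masu16} moves the hypothesis from the tails of the increments to their
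integrated tails. His proof, the only one we know at this generality, follows
\citet{Kimu13}. It rests on a matrix Wiener--Hopf factorization, a periodic
Markov renewal limit, and the asymptotics of matrix geometric sums.

There is a parallel literature on the maximum of a random walk. \citet{Jele98}
and \citet{Alsm99} extend the Pakes--Veraverbeke theorem to walks modulated by a
finite Markov chain. \citet{Zach04} gives a short probabilistic proof for
unmodulated walks, whose upper bound uses a geometric sum and Kesten's bound.
\citet{Foss07} carry this approach over to modulated walks, taking the
Pakes--Veraverbeke theorem as an input. \citet{Deni12} avoid geometric sums in
the unmodulated case by a martingale argument, under the stronger hypothesis
that the increments belong to $\calS^*$. Our starting point is closest to the
equilibrium identities of \citet{Boro94} and to \citet[Theorem~5.1]{Foss11},
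where stationarity of the Lindley recursion yields a lower bound for the tail of
the maximum.

The contribution of this paper is to obtain the whole theorem from the balance
equations. A single estimate gives the upper bound, the lower bound and the
limiting phase distribution. Its main error term is a multiple of the stationary
mass near level $k$. This term is not known in advance to be small, but it is a
difference of two values of the unknown tail, and monotonicity allows us to
absorb it. Beyond the existence of the stationary distribution, which the
statement presupposes, the only result on Markov chains that we use is that a
finite irreducible stochastic matrix has a unique invariant row vector up to a
scalar.

Three sections follow. Section~\ref{sec-pre} fixes the notation and the model.
Section~\ref{sec-main} states and proves the theorem. Section~\ref{sec-app}
shows that the same argument covers chains with disasters, when the tails of the
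increments themselves are asymptotically proportional to a subexponential tail.

\section{Preliminaries}\label{sec-pre}

\subsection{Basic definitions and notation}

We keep the notation of \citet{Masu16}. Thus $\bbZ_+=\{0,1,\dots\}$,
$\bbN=\{1,2,\dots\}$, $\vc I$ is an identity matrix and $\vc e$ is a column of
ones. The first and second tails of a sequence $\{\vc M(k)\}$ of matrices or
vectors are
\[
\tl M(k)=\sum_{l>k}\vc M(l),\qquad \ttl M(k)=\sum_{l>k}\tl M(l).
\]
We write $\ind(\cdot)$ for an indicator. Limits and $o(\cdot)$ are understood
entrywise, and $a(k)\sim b(k)$ means that $a(k)/b(k)\to1$ as $k\to\infty$. For a
row vector $\vc v$ and a matrix $\vc M$, put $\|\vc v\|=\sum_i|v_i|$ and
$\|\vc M\|=\max_i\sum_j|M_{i,j}|$, so that
$\|\vc v\vc M\|\le\|\vc v\|\,\|\vc M\|$.

\subsection{Stationary distribution of GI/G/1-type Markov chain}

The state space is
$\bbF=(\{0\}\times\{1,\dots,M_0\})\cup(\bbN\times\{1,\dots,M\})$, with
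$M_0,M\in\bbN$. The two coordinates of a state are its level and its phase.
Partitioned by levels, the transition matrix is
\begin{equation}\label{eq-T}
\vc T=
\begin{pmatrix}
\vc B(0)&\vc B(1)&\vc B(2)&\cdots\\
\vc B(-1)&\vc A(0)&\vc A(1)&\cdots\\
\vc B(-2)&\vc A(-1)&\vc A(0)&\cdots\\
\vdots&\vdots&\vdots&\ddots
\end{pmatrix},
\end{equation}
and we put $\vc A=\sum_{k\in\bbZ}\vc A(k)$.

\begin{assumpt}\label{as-chain}
The matrices $\vc T$ and $\vc A$ are irreducible and stochastic, the sums
$\sum_{k\ge1}k\vc B(k)\vc e$ and $\sum_{k\in\bbZ}|k|\vc A(k)$ are finite, and
$\sigma:=\vc\pi\vc\beta<0$. Here $\vc\pi$ is the invariant probability vector of
$\vc A$, and $\vc\beta=\sum_{k\in\bbZ}k\vc A(k)\vc e$.
\end{assumpt}

Under this assumption the chain is positive recurrent
\citep[Chapter~XI, Proposition~3.1]{Asmu03}. Its stationary probability vector
$\vc x=(\vc x(0),\vc x(1),\dots)$ satisfies the balance equations
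\begin{equation}\label{eq-balance}
\vc x(n)=\vc x(0)\vc B(n)+\sum_{l\ge1}\vc x(l)\vc A(n-l),\qquad n\in\bbN.
\end{equation}

\subsection{Subexponential distributions}

Throughout, $Y$ is a random variable in $\bbZ_+$, $Y'$ is an independent copy of
$Y$, and
\[
f(k)=\PP(Y>k),\qquad k\in\bbZ.
\]
In particular, $f(k)=1$ for $k<0$.

\begin{defn}
We call $Y$ subexponential, and write $Y\in\calS$, if $f$ is everywhere positive
and $\PP(Y+Y'>k)\sim2f(k)$.
\end{defn}

We need two standard consequences of the definition (see, e.g.,
\citealt{Foss11}), and include their proofs for completeness.

\begin{prop}\label{prop-S}
Let $Y\in\calS$. For fixed $j\in\bbZ$ and $N\in\bbN$,
\begin{gather}
f(k+j)\sim f(k),\label{eq-long}\\
\PP(Y>N,\,Y'>N,\,Y+Y'>k)\sim2f(N)f(k).\label{eq-two}
\end{gather}
\end{prop}

\begin{proof}
The events $\{\max(Y,Y')>k\}$ and $\{Y=k,\,1\le Y'\le k\}$ are disjoint subsets
of $\{Y+Y'>k\}$. The first has probability $2f(k)-f(k)^2$, so the second has
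probability $o(f(k))$. Since $\PP(1\le Y'\le k)\to f(0)>0$, we get
$f(k-1)-f(k)=o(f(k))$, which implies \eqref{eq-long}. For $k\ge2N$, the left
side of \eqref{eq-two} equals
$\PP(Y+Y'>k)-2\sum_{l=0}^N\PP(Y=l)f(k-l)$, so \eqref{eq-two} follows from
\eqref{eq-long}.
\end{proof}

\section{Main Result}\label{sec-main}

The hypothesis on the level increments is as follows.

\begin{assumpt}\label{as-tail}
For some $Y\in\calS$ with values in $\bbZ_+$, the limits
\[
\vc c_A=\lim_{k\to\infty}\frac{\ttl A(k)\vc e}{\PP(Y>k)},\qquad
\vc c_B=\lim_{k\to\infty}\frac{\ttl B(k)\vc e}{\PP(Y>k)}
\]
exist and are finite.
\end{assumpt}

\begin{rem}
\citet{Masu16} also asks that $\vc c_A$ and $\vc c_B$ are not both zero. We do
not need this condition.
\end{rem}

\begin{thm}[\citealt{Masu16}, Theorem~3.1]\label{thm-main}
Under Assumptions~\ref{as-chain} and \ref{as-tail},
\begin{equation}\label{eq-main}
\lim_{k\to\infty}\frac{\tl x(k)}{\PP(Y>k)}
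=\frac{\vc x(0)\vc c_B+\tl x(0)\vc c_A}{-\sigma}\,\vc\pi.
\end{equation}
\end{thm}

For comparison, the original proof consists of three lemmas that draw on five
earlier results:
\begin{enumerate}
\item[(a)] the representation of $\vc x$ by convolution powers of $R$-matrices,
obtained by censoring;
\item[(b)] a formula for $\sigma$ derived from the Wiener--Hopf factorization
\citep[Lemma~3.1.1]{Kimu13};
\item[(c)] the limit of the downward first-passage matrices summed over a
period, which \citet{Kimu13} derive by a spectral analysis of the $G$-matrices;
\item[(d)] the tail asymptotics of a matrix geometric sum
\citep[Lemma~6]{Jele98};
\item[(e)] the tail asymptotics of a matrix convolution
\citep[Proposition~A.3]{Masu11}.
\end{enumerate}
We use none of them. Our proof has two lemmas, the first of which rewrites the
balance equations. Define
\begin{equation}\label{eq-DK}
\vc D(j)=\tl A(j)-\ind(j<0)\vc I,\qquad
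\vc K(j)=\vc D(j)+\tl D(j)\vc e\vc\pi,\qquad j\in\bbZ.
\end{equation}

\begin{lem}\label{lem-id}
Under Assumption~\ref{as-chain},
\begin{equation}\label{eq-id}
\sum_{l\ge1}\vc x(l)\vc K(k-l)
=-\vc x(0)\bigl[\tl B(k)+\ttl B(k)\vc e\vc\pi\bigr],\qquad k\in\bbZ_+.
\end{equation}
Moreover, $\vc K_-:=\lim_{j\to-\infty}\vc K(j)$ exists, is nonsingular, and
satisfies $\vc\pi\vc K_-=\sigma\vc\pi$.
\end{lem}

\begin{proof}
Sum \eqref{eq-balance} over $n>k$. Since
$\tl x(k)=\sum_{l\ge1}\vc x(l)\ind(k-l<0)$, the result is
\begin{equation}\label{eq-once}
\sum_{l\ge1}\vc x(l)\vc D(k-l)=-\vc x(0)\tl B(k),\qquad k\in\bbZ_+.
\end{equation}
As $\vc A\vc e=\vc e$, the vector $\vc D(j)\vc e$ equals
$\sum_{n>j}\vc A(n)\vc e$ for $j\ge0$ and $-\sum_{n\le j}\vc A(n)\vc e$ for
$j<0$. Because $\sum_n|n|\vc A(n)$ is finite, the series
$\sum_{j\in\bbZ}\vc D(j)\vc e$ converges absolutely, and its sum is $\vc\beta$.
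We may therefore multiply \eqref{eq-once} by $\vc e\vc\pi$ and take tail sums
once more, which gives
\[
\sum_{l\ge1}\vc x(l)\tl D(k-l)\vc e\vc\pi=-\vc x(0)\ttl B(k)\vc e\vc\pi.
\]
Adding this to \eqref{eq-once} proves \eqref{eq-id}.

Letting $j\to-\infty$ in \eqref{eq-DK}, we find
$\vc K_-=\vc A-\vc I+\vc\beta\vc\pi$, so that $\vc\pi\vc K_-=\sigma\vc\pi$.
Suppose that $\vc w\vc K_-=\vc0$. Multiplying by $\vc e$ gives
$\vc w\vc\beta=0$, and hence $\vc w\vc A=\vc w$. Thus $\vc w=t\vc\pi$ for a
scalar $t$, and $t\sigma=\vc w\vc\beta=0$ forces $\vc w=\vc0$.
\end{proof}

The second lemma recovers the tail of $\vc x$ from an equation such as
\eqref{eq-id}. It does not involve the Markov chain.

\begin{lem}\label{lem-inv}
Let $Y\in\calS$, let $\vc x$ be any probability vector on $\bbF$, and let
$\{\vc K(j);j\in\bbZ\}$ be any real $M\times M$ matrices. Suppose that the
limits
\[
\vc K_-=\lim_{j\to-\infty}\vc K(j),\qquad
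\vc K_+=\lim_{j\to\infty}\frac{\vc K(j)}{f(j)},\qquad
\vc b=\lim_{k\to\infty}\frac1{f(k)}\sum_{l\ge1}\vc x(l)\vc K(k-l)
\]
exist and are finite, and that $\vc K_-$ is nonsingular. Then
\[
\lim_{k\to\infty}\frac{\tl x(k)}{f(k)}
=\bigl(\vc b-\tl x(0)\vc K_+\bigr)\vc K_-^{-1}.
\]
\end{lem}

\begin{proof}
Replacing $\vc K(j)$ by $\vc K(j)\vc K_-^{-1}$, we may assume that
$\vc K_-=\vc I$. Put
\[
\vc v=\vc b-\tl x(0)\vc K_+,\qquad \vc W(j)=\vc K(j)-\ind(j<0)\vc I.
\]
By the first two limits, there is a constant $C>0$ such that
$\|\vc W(j)\|\le Cf(j)$ for all $j\in\bbZ$, and
$\delta(N):=\sup_{j<-N}\|\vc W(j)\|\to0$ as $N\to\infty$. In particular
$\|\vc K_+\|\le C$. Let $X$ be independent of $Y$, with
$\PP(X=l)=\vc x(l)\vc e=\|\vc x(l)\|$, and define
\[
u(k)=\PP(X>k),\qquad r(k)=\frac{u(k)}{f(k)},\qquad
m(k)=\max\{1,r(0),\dots,r(k)\}.
\]

\medskip\noindent
{\it Step 1: the estimate.} Given $\varepsilon>0$, fix $N\in\bbN$ with
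$Cu(N)+3Cf(N)+\delta(N)<\varepsilon$. We claim that, for all large $k$,
\begin{equation}\label{eq-key}
\|\tl x(k)-\vc vf(k)\|\le C\,[u(k-N)-u(k+N)]+\varepsilon\,m(k)f(k).
\end{equation}
The third limit says that
$\tl x(k)=\vc bf(k)-\sum_{l\ge1}\vc x(l)\vc W(k-l)+o(f(k))$. By \eqref{eq-long},
the terms of this sum with $l\le N$ add up to
$[\tl x(0)-\tl x(N)]\vc K_+f(k)+o(f(k))$. Hence
\begin{equation}\label{eq-split}
\|\tl x(k)-\vc vf(k)\|
\le Cu(N)f(k)+\sum_{l>N}\PP(X=l)\,\|\vc W(k-l)\|+o(f(k)).
\end{equation}
For $k>2N$, split the last sum into three ranges. The range $l>k+N$ contributes
at most $\delta(N)u(k)\le\delta(N)m(k)f(k)$. The range $k-N<l\le k+N$
contributes at most $C[u(k-N)-u(k+N)]$. The range $N<l\le k-N$ contributes at
most $C$ times
\begin{align*}
\sum_{N<l\le k-N}\PP(X=l)f(k-l)
&\le\PP(X>N,\,Y>N,\,X+Y>k)\\
&=\EE\bigl[u(\max(N,k-Y))\,\ind(Y>N)\bigr]\\
&\le m(k)\,\EE\bigl[f(\max(N,k-Y))\,\ind(Y>N)\bigr]\\
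&=m(k)\,\PP(Y'>N,\,Y>N,\,Y'+Y>k),
\end{align*}
where we used $u\le m(k)f$ on $\{0,\dots,k\}$. By \eqref{eq-two}, the last line
is at most $3f(N)m(k)f(k)$ for large $k$. Since $m(k)\ge1$, these three bounds,
\eqref{eq-split} and the choice of $N$ prove \eqref{eq-key}.

\medskip\noindent
{\it Step 2: $r$ is bounded.} Let $\gamma=\vc v\vc e$. The left side of
\eqref{eq-key} is at least $|u(k)-\gamma f(k)|$, and
$u(k+N)\le u(k)\le u(k-N)$. Therefore, for all large $k$,
\begin{align}
(C+1)\,u(k+N)&\le C\,u(k-N)+[\gamma+\varepsilon m(k)]f(k),\label{eq-up}\\
(C+1)\,u(k-N)&\ge C\,u(k+N)+[\gamma-\varepsilon m(k)]f(k).\label{eq-low}
\end{align}
Take $\varepsilon=1/2$ and suppose that $r$ is unbounded. Then $m(k)\to\infty$,
and $r(k+N)=m(k+N)$ for infinitely many $k$. For such $k\ge N$,
\[
u(k+N)\ge m(k)f(k+N),\qquad u(k-N)\le m(k)f(k-N).
\]
Divide \eqref{eq-up} by $m(k)f(k)$ and let $k\to\infty$ through these values.
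By \eqref{eq-long} we get $C+1\le C+1/2$, a contradiction. Thus
$m^*:=\sup_km(k)$ is finite.

\medskip\noindent
{\it Step 3: the limit.} Let $\varepsilon>0$ be arbitrary again, and let $r^*$
and $r_*$ be the upper and lower limits of $r(k)$, both finite by Step~2. Divide
\eqref{eq-up} and \eqref{eq-low} by $f(k)$. Taking upper limits in the first and
lower limits in the second, and using \eqref{eq-long}, we obtain
\[
(C+1)r^*\le Cr^*+\gamma+\varepsilon m^*,\qquad
(C+1)r_*\ge Cr_*+\gamma-\varepsilon m^*.
\]
Hence $\gamma-\varepsilon m^*\le r_*\le r^*\le\gamma+\varepsilon m^*$ for every
$\varepsilon>0$, that is, $r(k)\to\gamma$. It follows that
$u(k-N)-u(k+N)=o(f(k))$ for each fixed $N$. Now \eqref{eq-key} gives
\[
\limsup_{k\to\infty}\|\tl x(k)/f(k)-\vc v\|\le\varepsilon m^*,
\]
and we let $\varepsilon\downarrow0$.
\end{proof}

It remains to compute $\vc K_+$ and $\vc b$ for the kernel \eqref{eq-DK}.

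\begin{proof}[Proof of Theorem~\ref{thm-main}]
Assumption~\ref{as-tail} and \eqref{eq-long} give
\[
\tl A(k)\vc e=\ttl A(k-1)\vc e-\ttl A(k)\vc e=o(f(k)).
\]
Since $\tl A(k)$ is nonnegative, $\tl A(k)=o(f(k))$. In the same way
$\tl B(k)=o(f(k))$. For $j\ge0$ we have
$\vc K(j)=\tl A(j)+\ttl A(j)\vc e\vc\pi$. By Lemma~\ref{lem-id}, the hypotheses
of Lemma~\ref{lem-inv} therefore hold, with
\[
\vc K_+=\vc c_A\vc\pi,\qquad \vc b=-\vc x(0)\vc c_B\vc\pi,\qquad
\vc\pi\vc K_-^{-1}=\vc\pi/\sigma.
\]
Its conclusion is \eqref{eq-main}.
\end{proof}

\begin{rem}
The monotonicity of $u$ is what excludes periodic oscillations, and
Lemma~\ref{lem-inv} fails for signed sequences. For instance, let $M=1$ and
$K(j)=\ind(j<0)+\ind(j<1)$, and let $f(k)=(k+1)^{-2}$ and
$\overline x(k)=(-1)^kf(k)$ for $k\ge0$. Then $K_-=2$, $K_+=0$ and
$\sum_lx(l)K(k-l)=\overline x(k)+\overline x(k-1)=o(f(k))$, but
$\overline x(k)/f(k)$ has no limit.
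\end{rem}

\begin{rem}
Several devices used above are borrowed. Making $\vc A-\vc I$ nonsingular by a
rank-one term is classical \citep{Hunt82}, and the passage from $\vc D$ to
$\vc K$ is akin to the shift technique for structured Markov chains
\citep{Bini05}. Bounding a convolution by the supremum of a ratio of tails, as
in Step~1, comes from the usual proof of Kesten's bound (see \citealt{Foss11}).
A scalar relative of Lemma~\ref{lem-inv} is the result of \citet{Embr79} on
removing an independent summand with a negligible tail from a subexponential
sum. In Lemma~\ref{lem-inv} the kernel is signed and matrix-valued, which is
the reason for the term $u(k-N)-u(k+N)$ and for its absorption in Steps~2 and~3.
\end{rem}

\section{Application to Chains with Disasters}\label{sec-app}

\citet[Section~3.2]{Kimu13} study separately the case where $\vc A$ is
irreducible and strictly substochastic. There $\vc I-\vc A$ is already
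nonsingular, so one summation of the balance equations suffices. We record the
resulting formula to show that both cases follow from Lemma~\ref{lem-inv}, and
do not claim it as new. Assumptions~\ref{as-chain} and \ref{as-tail} are not
imposed in this section.

\begin{coro}
Let $\vc T$ in \eqref{eq-T} be stochastic, with a stationary probability vector
$\vc x$, and let $\vc I-\vc A$ be nonsingular. Suppose that, for some
$Y\in\calS$ with values in $\bbZ_+$, the ratios $\tl A(k)/\PP(Y>k)$ and
$\tl B(k)/\PP(Y>k)$ have finite limits $\vc C_A$ and $\vc C_B$ as $k\to\infty$.
Then
\[
\lim_{k\to\infty}\frac{\tl x(k)}{\PP(Y>k)}
=\bigl[\vc x(0)\vc C_B+\tl x(0)\vc C_A\bigr](\vc I-\vc A)^{-1}.
\]
\end{coro}

\begin{proof}
Equation \eqref{eq-once} was derived from \eqref{eq-balance} alone, so it still
holds. Apply Lemma~\ref{lem-inv} to the kernel $\vc D$, for which
$\vc K_-=\vc A-\vc I$, $\vc K_+=\vc C_A$ and $\vc b=-\vc x(0)\vc C_B$.
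\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Alsmeyer and Sgibnev(1999)]{Alsm99}
Alsmeyer, G., and Sgibnev, M. (1999). On the tail behaviour of the supremum of a
random walk defined on a Markov chain. {\it Yokohama Mathematical Journal}, 46,
139--159.

\bibitem[Asmussen(2003)]{Asmu03}
Asmussen, S. (2003). {\it Applied Probability and Queues}, 2nd ed. Springer.

\bibitem[Asmussen and M{\o}ller(1999)]{AsmuMoll99}
Asmussen, S., and M{\o}ller, J.~R. (1999). Tail asymptotics for M/G/1 type
queueing processes with subexponential increments. {\it Queueing Systems}, 33,
153--176.

\bibitem[Bini et~al.(2005)]{Bini05}
Bini, D.~A., Latouche, G., and Meini, B. (2005). {\it Numerical Methods for
Structured Markov Chains}. Oxford University Press.

\bibitem[Borovkov and Korshunov(1994)]{Boro94}
Borovkov, A.~A., and Korshunov, D. (1994). Ergodicity in a sense of weak
convergence, equilibrium-type identities and large deviations for Markov chains.
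In {\it Probability Theory and Mathematical Statistics}, 89--98.

\bibitem[Denisov and Wachtel(2012)]{Deni12}
Denisov, D., and Wachtel, V. (2012). Martingale approach to subexponential
asymptotics for random walks. {\it Electronic Communications in Probability},
17, no.~6, 1--9.

\bibitem[Embrechts et~al.(1979)]{Embr79}
Embrechts, P., Goldie, C.~M., and Veraverbeke, N. (1979). Subexponentiality and
infinite divisibility. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und
verwandte Gebiete}, 49, 335--347.

\bibitem[Foss et~al.(2007)]{Foss07}
Foss, S., Konstantopoulos, T., and Zachary, S. (2007). Discrete and continuous
time modulated random walks with heavy-tailed increments. {\it Journal of
Theoretical Probability}, 20, 581--612. arXiv:math/0509605.

\bibitem[Foss et~al.(2011)]{Foss11}
Foss, S., Korshunov, D., and Zachary, S. (2011). {\it An Introduction to
Heavy-Tailed and Subexponential Distributions}. Springer.

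\bibitem[Hunter(1982)]{Hunt82}
Hunter, J.~J. (1982). Generalized inverses and their application to applied
probability problems. {\it Linear Algebra and its Applications}, 45, 157--198.

\bibitem[Jelenkovi\'c and Lazar(1998)]{Jele98}
Jelenkovi\'c, P.~R., and Lazar, A.~A. (1998). Subexponential asymptotics of a
Markov-modulated random walk with queueing applications. {\it Journal of Applied
Probability}, 35, 325--347.

\bibitem[Kim and Kim(2012)]{Kim12}
Kim, B., and Kim, J. (2012). A note on the subexponential asymptotics of the
stationary distribution of M/G/1 type Markov chains. {\it European Journal of
Operational Research}, 220, 132--134.

\bibitem[Kimura et~al.(2013)]{Kimu13}
Kimura, T., Masuyama, H., and Takahashi, Y. (2013). Subexponential asymptotics
of the stationary distributions of GI/G/1-type Markov chains. {\it Stochastic
Models}, 29(2). Revised version: arXiv:1410.5554.

\bibitem[Li and Zhao(2005)]{Li05}
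Li, Q.-L., and Zhao, Y.~Q. (2005). Heavy-tailed asymptotics of stationary
probability vectors of Markov chains of GI/G/1 type. {\it Advances in Applied
Probability}, 37, 482--509.

\bibitem[Masuyama(2011)]{Masu11}
Masuyama, H. (2011). Subexponential asymptotics of the stationary distributions
of M/G/1-type Markov chains. {\it European Journal of Operational Research},
213, 509--516.

\bibitem[Masuyama(2016)]{Masu16}
Masuyama, H. (2016). A sufficient condition for the subexponential asymptotics
of GI/G/1-type Markov chains with queueing applications. {\it Annals of
Operations Research}, 247, 65--95. Numbering follows the preprint
arXiv:1310.4590, first posted in 2013.

\bibitem[Takine(2004)]{Taki04}
Takine, T. (2004). Geometric and subexponential asymptotics of Markov chains of
M/G/1 type. {\it Mathematics of Operations Research}, 29, 624--648.

\bibitem[Zachary(2004)]{Zach04}
Zachary, S. (2004). A note on Veraverbeke's theorem. {\it Queueing Systems}, 46,
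9--14.

\end{thebibliography}

\end{document}
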